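# Spectral Collapse in Implicit Kernel Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Kernel Meta-Learning (IKML) learns the spectral measure of a translation invariant kernel by minimizing the transfer risk of ridge regression with $M$ freshly sampled random features. We ask which measures this objective selects, and find that it selects degenerate ones. For bounded inputs, noisy outputs and $M$ above an explicit threshold, every critical measure is supported on a proper analytic subset of frequency space. No measure of full support is critical for any $M$. In one dimension, critical measures in a fixed band have $O(\log M)$ atoms. If the tasks have a spectral density in that band and the regularizer matches the noise, the minimizers have $\Theta(\log M/\log\log M)$ atoms. The effect survives the limit $M\to\infty$: for Matérn tasks, in any dimension, every limit of near-minimizers is singular, so the true spectrum is not recovered.

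## 1 INTRODUCTION

When many small regression problems share a common structure, one can try to learn a kernel that suits all of them. Falk et al. [2022] do this through Bochner's theorem. Their method, IKML, represents a spectral measure $\tau$ as a neural pushforward, draws $M$ new frequencies at each step, and descends the validation error of kernel ridge regression (KRR). It therefore minimizes a random feature transfer risk $\mathcal E_M$ in place of the exact transfer risk $\mathcal E$.

Their bound controls the cost of this substitution in risk, by a term of order $M^{-1/2}$. It does not describe the measure that is learned. That measure matters, because spectra are used to interpret kernels and because the pushforward is meant to reach rich continuous distributions. We therefore ask: *if the pushforward is unrestricted, what do the solutions of the IKML problem look like?*

**Contributions** We prove that critical measures of $\mathcal E_M$ are singular once $M$ passes a threshold, and never have full support (Thm. 1). On a bounded interval they have $O(\log M)$ atoms (Thm. 2). Neither result requires stationary tasks. For stationary tasks and a matched regularizer, we find the exact order of the number of atoms of the minimizers (Thm. 3), and show that the collapse persists as $M\to\infty$ (Thm. 4).

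**Related Work** Random Fourier features are due to Rahimi and Recht [2007], and their pushforward parametrization to Li et al. [2019]. Bach [2017], Avron et al. [2017] and Sernau et al. [2024] optimize an importance sampling law for a fixed kernel, and obtain laws with a density relative to its spectral measure. Here the features are unweighted, the kernel varies, and the exact risk is optimized.

The closest work is that of Potapczynski et al. [2021], who show that random features bias the terms of the Gaussian process marginal likelihood at rate $1/M$, and thereby bias the learned hyperparameters. We determine the structure of the solutions when the whole spectrum is free. We also use an observation visible in the formulas of Sutherland and Schneider [2015]: the variance of random features involves the kernel at doubled lags.

Sparsity of kernels learned from a finite sample is known [Argyriou et al., 2005]. It rests on finite dimensionality, which is absent from our population objective. Deducing discreteness from an analytic first variation goes back to Smith [1971]. Jensen-type inequalities are used to count the atoms of nonparametric maximum likelihood estimators by Polyanskiy and Wu [2020] and Han et al. [2026]. We borrow this scheme. The main new work is to show that our first variation is not constant, and to quantify this.

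**Organization** Sec. 2 fixes the setting and Sec. 3 defines critical measures. Sec. 4 states the results and Sec. 5 discusses their limits. Full proofs are in the appendix.

## 2 META-LEARNING PROBLEM

**Environment** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $L$, and let $\mathcal D=\mathcal X-\mathcal X$. A task has $n\ge4$ training inputs $x_1,\dots,x_n$ and a validation input $x_0$. They are i.i.d., with a density bounded above and away from zero on $\mathcal X$.

The outputs are $y_j=f(x_j)+\varepsilon_j$. The random function $f$ is independent of the inputs, and $\Gamma(x,x')=\mathbb E f(x)f(x')$ is continuous. The noises are centered, independent of each other and of everything else, and have variance $\sigma^2>0$. Given the inputs, the outputs have second moment matrix $\Sigma=(\Gamma(x_j,x_k))_{j,k=0}^n+\sigma^2I$.

**Inner Algorithm** Fix $\lambda>0$ and put $r=n\lambda$. For a symmetric matrix $G=(G_{jk})_{j,k=0}^n$, let $G^{\rm tr}$ be its training block and set
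$$g=(G_{j0})_{j=1}^n,\qquad A=G^{\rm tr}+rI,\qquad w=A^{-1}g .$$
KRR predicts $\sum_{j\geq1} w_jy_j$. Its mean squared error given the inputs is
$$\ell(G)=(1,-w^\top)\,\Sigma\,(1,-w^\top)^\top. \tag{1}$$
This is a rational function of $G$, which we also evaluate at complex matrices.

**Transfer Risks** For a probability measure $\tau$ on $\mathbb R^d$ let $K_\tau(u)=\int\cos\langle\omega,u\rangle\,d\tau(\omega)$. Put $\Phi(\omega)=(\cos\langle\omega,x_j-x_k\rangle)_{j,k=0}^n$ and $G_\tau=\int\Phi\,d\tau$. Then
$$\mathcal E(\tau)=\mathbb E\,\ell(G_\tau),\qquad \mathcal E_M(\tau)=\mathbb E\,\ell\Big(\frac1M\sum_{l=1}^M\Phi(\omega_l)\Big),\quad \omega_l\overset{\rm iid}\sim\tau .$$
The second quantity is the objective (14) of Falk et al. [2022].

Constants $c,C>0$ may change from line to line. They may depend on the environment, $n$, $\lambda$ and the frequency band.

## 3 CRITICAL SPECTRAL MEASURES

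A measure can be perturbed by moving its mass or by reweighting it. We call $\tau$ *critical* for $\mathcal E_M$ if **at least one** of the following holds.

- **(a)** $\tau=\psi\#\mathcal N$ for a latent law $\mathcal N$, and $\frac{d}{d\epsilon}\mathcal E_M((\psi+\epsilon\phi)\#\mathcal N)=0$ at $\epsilon=0$ for every bounded measurable $\phi$.
- **(b)** $\frac{d}{d\epsilon}\mathcal E_M((1+\epsilon\phi)\tau)=0$ at $\epsilon=0$ for every bounded measurable $\phi$ with $\int\phi\,d\tau=0$.

Condition (a) describes the stationary points of IKML with an unrestricted pushforward. Condition (b) holds for any minimizer among the measures on a given closed set. If that set is compact, minimizers exist by weak continuity.

**The Potential** Both conditions concern the risk as a function of a single frequency,
$$U(\omega)=\mathbb E\,\ell\big(G'+\Phi(\omega)/M\big),\qquad G'=\frac1M\sum_{l<M}\Phi(\omega_l).$$

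**Lemma 1.** *The function $U$ is holomorphic on $|{\rm Im}\,\omega|<L^{-1}\log(1+M\lambda/2)$, and bounded there uniformly in $M$ and $\tau$. Under (a), $\nabla U=0$ on ${\rm supp}\,\tau$. Under (b), $U$ is constant on ${\rm supp}\,\tau$.*

*Proof.* The entries of $\Phi(\omega)-\Phi({\rm Re}\,\omega)$ have modulus at most $e^{L|{\rm Im}\,\omega|}-1$. On the stated region, $A$ is thus within operator distance $r/2$ of a real matrix $\succeq rI$, and $g$ is bounded. This proves the first claim.

By symmetry of the $M$ frequencies, the derivatives in (a) and (b) are $M\int\langle\nabla U\circ\psi,\phi\rangle\,d\mathcal N$ and $M\int U\phi\,d\tau$. Take $\phi=\nabla U\circ\psi$ and $\phi=U-\int U d\tau$, respectively. ∎

## 4 COLLAPSE OF THE LEARNED SPECTRUM

### 4.1 ARBITRARY ENVIRONMENTS

**Theorem 1.** *Let $\tau$ be critical for $\mathcal E_M$. Assume either that $M\ge\lambda^{-1}e^{n+2/\lambda}$, or that $M\geq 1$ is arbitrary and ${\rm supp}\,\tau$ is unbounded. Then ${\rm supp}\,\tau$ lies in the zero set of a nonzero real-analytic function. In particular it is Lebesgue null, and for $d=1$ it has finitely many points in each bounded interval.*

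*Proof Sketch.* At a suitable imaginary frequency the ridge system becomes singular and the loss has a double pole. Output noise makes the leading coefficient positive, so the singularity survives averaging and $U$ is not constant. See App. A. □

**Example 1** (Pushforward Maps). *An invertible affine pushforward of a Gaussian has full support, so it is not critical for any $M$. The same holds for Matérn spectra and nondegenerate Gaussian mixtures. Above the threshold, a continuous pushforward of a Gaussian can be critical in dimension one only if it is constant. In dimension $d$, a critical $C^1$ pushforward has Jacobian rank less than $d$ everywhere.*

**Theorem 2.** *Let $d=1$ and $W>0$. There is $C$ such that, for all $M\ge C$, every critical measure of $\mathcal E_M$ supported in $[-W,W]$ consists of at most $C\log M$ atoms.*

*Proof Sketch.* The term of order $M^{-k}$ in $U$ has bandwidth at most $kL$. For some $k$ its bandwidth exceeds $(k-1)L$, so the earlier terms cannot cancel it. This gives a polynomial lower bound on the oscillation of $U$, and Jensen's formula bounds the number of zeros of $U'$. See App. B. □

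### 4.2 MATCHED ENVIRONMENTS

Call the environment *matched to $\tau^*$* if $\Gamma(x,x')=K_{\tau^*}(x-x')$ and $\sigma^2=n\lambda$. Then $\tau^*$ minimizes $\mathcal E$, and we write $\mathcal E^*=\mathcal E(\tau^*)$. This is the most favorable setting for recovering a continuous spectrum.

**Theorem 3.** *Let $d=1$ and let the environment be matched to a measure $\tau^*$ with a density on $[-W,W]$. Let $\tau_M$ be any minimizer of $\mathcal E_M$ among measures on $[-W,W]$. For all large $M$,*
$$c\,\frac{\log M}{\log\log M}\le|{\rm supp}\,\tau_M|\le C\,\frac{\log M}{\log\log M}.$$
*Moreover $\mathcal E_M(\tau_M)-\mathcal E^*=\Theta(1/M)$, whereas $\mathcal E(\tau_M)-\mathcal E^*\le M^{-2+o(1)}$.*

*Proof Sketch.* Polynomial extrapolation shows that $K_{\tau_M}$ is within $M^{-1+o(1)}$ of $K_{\tau^*}$. This sharpens the zero count, and such accuracy is impossible with fewer atoms. See App. C. □

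The optimal sampler thus spends its $M$ draws on repetitions of very few frequencies. Almost all of its excess risk comes from the randomness of their multiplicities: giving the same frequencies their exact weights nearly squares the error.

**Theorem 4.** *Let $d\geq 1$ and let the environment be matched to a measure $\tau^*$ with density at least $c(1+|\omega|)^{-\kappa}$ for some $\kappa>0$. There are constants $\gamma<\gamma^*$ and a nonzero entire function $Z$ of exponential type such that*
$$\inf_\tau\mathcal E_M(\tau)=\mathcal E^*+\frac{\gamma+o(1)}M,\qquad \mathcal E_M(\tau^*)=\mathcal E^*+\frac{\gamma^*+o(1)}M,$$
*and the following holds. Every sequence with $\mathcal E_M(\tau_M)\le\inf\mathcal E_M+o(1/M)$ is tight, and all its limit points are supported in $\{Z=0\}$. They are therefore singular, and for $d=1$ they have $O(R)$ atoms in $[-R,R]$ as $R\to\infty$.*

*Proof Sketch.* The limit points solve a linear program over the measures whose kernel agrees with $K_{\tau^*}$ on $\mathcal D$. The function $Z$ is a dual certificate. It is nonzero because the cost involves lags outside $\mathcal D$ and the constraints do not. See App. D. □

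The theorem covers all Matérn environments. Bounded inputs reveal the kernel only on $\mathcal D$, so several spectra may be equally good for exact KRR. Random features break this tie strictly in favor of singular measures. Isolated peaks in an optimal IKML spectrum are therefore not evidence of periodicity in the tasks.

## 5 CONCLUSION AND FUTURE WORK

Resampling finitely many features has a small effect on the transfer risk but a drastic effect on its solutions, which become singular and, in one dimension, atomic. Our results concern the population objective with unrestricted perturbations, for fixed $n$ and $\lambda$. They do not describe the stationary points of a fixed finite architecture.

Three questions remain. *i) Small $M$* Does Thm. 1 hold for compactly supported measures without its exponential threshold? *ii) Higher dimensions* When are the minimizers finitely supported for $d\geq2$? *iii) Dynamics* How long does stochastic gradient descent run before the collapse becomes visible?

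## A PROOF OF THEOREM 1

We use a variant of Pringsheim's positivity argument.

**Lemma 2.** *Let $s,\alpha,\beta$ be bounded real random variables with $\alpha\ge c>0$, and let $s_0={\rm ess\,inf}\,s$. The function $t\mapsto\mathbb E[\alpha(s-t)^{-2}+\beta(s-t)^{-1}]$, $t<s_0$, has no holomorphic extension to a neighborhood of $s_0$.*

*Proof.* Otherwise its Taylor series at some $t<s_0$ would have radius larger than $2(s_0-t)$. But for large $k$ the $k$-th coefficient is
$$\mathbb E\frac{(k+1)\alpha+\beta(s-t)}{(s-t)^{k+2}}\ge\mathbb E(s-t)^{-k-2},$$
and the $k$-th root of the right side tends to $1/(s_0-t)$. ∎

By Lemma 1 it suffices to show that $U$ is not constant. In this section only, constants may depend on $M$ and $\tau$.

**Step 1: The First Singular Matrix** Let $z_j$ be the first coordinate of $x_j$, and put $\Phi_t=\Phi({\rm i}te_1)=(\cosh t(z_j-z_k))$. With $u_\pm=(e^{\pm tz_j})_{j=1}^n$,
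$$\Phi_t^{\rm tr}=\tfrac12(u_+u_-^\top+u_-u_+^\top).$$
For real $t$ this matrix has at most one negative eigenvalue. Its least eigenvalue is $(n-\Pi(t))/2$, where
$$\Pi(t)^2=|u_+|^2|u_-|^2=\sum_{j,k=1}^n\cosh 2t(z_j-z_k).$$

Let $\Xi$ be the compact support of the law of $\xi=(x_1,\dots,x_n,G'^{\rm tr})$. Put
$$A_\xi(t)=rI+G'^{\rm tr}+\Phi_t^{\rm tr}/M,\qquad D_\xi(t)=\det A_\xi(t).$$
For real $t$, all eigenvalues of $A_\xi(t)$ except possibly one are at least $r$. The diagonal entries equal $1+r$, and an off-diagonal entry diverges as $t\to\infty$ if the $z_j$ are not all equal. So there is a least $t_0>0$ for which the compact set $\Xi_0=\{\xi\in\Xi:D_\xi(t_0)=0\}$ is nonempty. All the matrices $A_\xi(t_0)$ are positive semidefinite.

For a unit vector $v$ write $H(t)=v^\top\Phi_t^{\rm tr}v=\sum_{j,k} v_jv_ke^{t(z_j-z_k)}$. Then
$$A_\xi(t)v=0\quad\Longrightarrow\quad H(t)=\langle v,u_+\rangle\langle v,u_-\rangle\le-Mr. \tag{2}$$

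**Step 2: The Zero Is Simple** Let $\xi\in\Xi_0$, with unit null vector $v$. By Jacobi's formula, $D_\xi'(t_0)$ is a positive multiple of $H'(t_0)$. We show that $H'(t_0)<0$.

*Large $M$.* Let $\varrho=\max_{j,k\geq1}(z_j-z_k)$. Since $|H(t_0)|\le ne^{t_0\varrho}$, (2) gives $t_0\varrho\ge\log(M\lambda)$. Semidefiniteness bounds each entry of $A_\xi(t_0)$ by $1+r$, so $e^{t_0\varrho}\le2M(2+r)$. Using $xe^{-x}\le1/e$ in each term of $H$,
$$|t_0H'(t_0)-t_0\varrho H(t_0)|\le ne^{t_0\varrho-1}<nM(2+r).$$
Hence $t_0H'(t_0)<Mr\,(n+2/\lambda-\log(M\lambda))\le0$.

*Unbounded support.* Let $t_1>0$ solve $\max_{\mathcal X^n}\Pi(t_1)=n+2Mr$. Since $A_\xi(t)\succeq(r+\frac{n-\Pi(t)}{2M})I$, we have $t_0\ge t_1$.

By convexity of $\Pi^2$, the maximum is attained with every $z_j$ at one of its two extreme values. Counting the pairs with different values shows that the two groups have sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For this configuration, the negative eigenvector $\bar v=u_+/|u_+|-u_-/|u_-|$ is constant on each group. Both groups have at least two points, so roots of unity provide phases $\theta_j$ with $\sum_j\bar v_je^{{\rm i}\theta_j}=0$.

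Take all $M-1$ frequencies equal to one $\omega\in{\rm supp}\,\tau$, and let $|\omega|\to\infty$. As the interior of $\mathcal X$ is dense, moving the inputs by $o(1)$ achieves $\langle\omega,x_j\rangle\equiv\theta_j\pmod{2\pi}$. Since $\Xi$ is closed, it contains the maximizing configuration together with $G'^{\rm tr}=\frac{M-1}M(\cos(\theta_j-\theta_k))$. This matrix annihilates $\bar v$. Therefore $t_0=t_1$.

Now for any $\xi\in\Xi_0$, (2) forces $H(t_0)=(n-\Pi(t_0))/2=-Mr$. Also $H(t)\ge(n-\Pi(t))/2$ for all real $t$. So $H'(t_0)=-\Pi'(t_0)/2<0$.

**Step 3: The Poles Do Not Cancel** By Step 2 and compactness, there are a disc around $t_0$ and a relatively open neighborhood $\Xi_1$ of $\Xi_0$ on which
$$D_\xi(t)=(s(\xi)-t)\tilde D_\xi(t),\qquad c\le|\tilde D_\xi(t)|\le C.$$
Here $s(\xi)\geq t_0$ is real, lies in the inner half of the disc, and tends to $t_0$ as $\xi$ approaches $\Xi_0$. As $\Xi$ is the support of $\xi$, the event $\xi\in\Xi_1$ has positive probability, and on it ${\rm ess\,inf}\,s=t_0$. Off this event, $D_\xi$ is bounded away from zero near $t_0$, so its contribution to the mean loss is holomorphic there.

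For $\xi\in\Xi_1$, the adjugate of $A_\xi(s)$ is $bvv^\top$, with $v$ a unit null vector and $b\ge r^{n-1}$. By (1) and $\Sigma\succeq\sigma^2I$,
$$\mathbb E_{x_0}\ell(G'+\Phi_t/M)=\frac{\alpha}{(s-t)^2}+\frac{\beta}{s-t}+R(t),\qquad \alpha\ge c\,\mathbb E_{x_0}(v^\top g)^2 .$$
Here $g$ is evaluated at $t=s$, the function $R$ is holomorphic on the disc, and $\alpha,\beta,R$ are uniformly bounded.

We claim that $\alpha$ is bounded away from zero. As a function of $x_0$,
$$v^\top g=\frac{\langle v,u_-\rangle e^{sz_0}+\langle v,u_+\rangle e^{-sz_0}}{2M}+\frac1M\sum_{l<M}\sum_jv_j\cos\langle\omega_l,x_0-x_j\rangle .$$
Suppose that a sequence of such functions tends to zero in $L^2(\mathcal X)$. Pass to a subsequence along which $s$, $v$ and the $x_j$ converge, and each $\omega_l$ converges or tends to infinity. The terms with divergent frequencies tend weakly to zero by the Riemann–Lebesgue lemma. In the limit, a combination of $e^{\pm sz_0}$, with $s>0$ and with nonzero coefficients by (2), equals a trigonometric sum on $\mathcal X$. This contradicts the linear independence of exponentials.

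Lemma 2 now shows that $t\mapsto\mathbb E\,\ell(G'+\Phi_t/M)$ has no holomorphic extension at $t_0$. This function is analytic on $(-t_0,t_0)$ and equals $U({\rm i}te_1)$ near zero. So $U$ is not constant. ∎

## B PROOF OF THEOREM 2

The *spectrum* of a function of $\omega$ is the support of its distributional Fourier transform. Let $\ell_k(G;\Delta)$ be the coefficient of $z^k$ in $\ell(G+z\Delta)$. It is a homogeneous polynomial of degree $k$ in $\Delta$.

Put $U_k(\omega)=\mathbb E\,\ell_k(G';\Phi(\omega))$. Expanding products of cosines shows that $U_k$ is the cosine transform of a finite signed measure on $k\mathcal D$. By Taylor's theorem, uniformly in $\tau$ and for $e^{L|{\rm Im}\,\omega|}\le M\lambda/2$,
$$U(\omega)=\sum_{j=0}^kM^{-j}U_j(\omega)+O_k\big((e^{L|{\rm Im}\,\omega|}/M)^{k+1}\big). \tag{3}$$
Whenever $d=1$ we take $\mathcal X=[0,L]$.

**Lemma 3.** *Let $d=1$. For every $\tau$ there is $k\ge3$ such that the spectrum of $Q_k(\omega)=\mathbb E\,\ell_k(G_\tau;\Phi(\omega))$ is not contained in $[-(k-1)L,(k-1)L]$.*

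*Proof.* The quantity $\ell_k(G_\tau;\Phi_t)$ is a finite combination of exponentials $\exp(t\sum_jc_jx_j)$, with coefficients continuous in the inputs. The $c_j$ are integers with $\sum c_j=0$ and $\sum c_j^+\le k$. As $t\to\infty$,
$$\mathbb E\exp\Big(t\sum_jc_jx_j\Big)\asymp e^{tL\sum c_j^+}\,t^{-\#\{j:c_j\ne0\}}.$$
The dominant exponentials are therefore $e^{kt(x_j-x_l)}$ with $j\neq l$. They arise only from the monomials $(\Phi_t)_{jl}^k$. For $k\ge3$ these require $j,l\ge1$, because $\ell$ is quadratic in $g$.

Let $J$ have ones at positions $(1,2)$ and $(2,1)$, and zeros elsewhere. Tilting by $e^{kt(x_1-x_2)}$ concentrates $(x_1,x_2)$ at $(L,0)$. By exchangeability,
$$\frac{Q_k({\rm i}t)}{\mathbb E e^{kt(x_1-x_2)}}\to\frac{n(n-1)}{2^k}\,a_k,\qquad a_k=\mathbb E[\ell_k(G_\tau;J)\mid x_1=L,\,x_2=0].$$
If $a_k\ne0$, then $Q_k({\rm i}t)$ is not $O(e^{(k-1)Lt})$, and the claim follows.

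Choose $\varsigma=\pm1$ with $\varsigma K_\tau(L)\le0$. It remains to show that
$$\Psi(z)=\mathbb E[\ell(G_\tau+z\varsigma J)\mid x_1=L,\,x_2=0]=\sum_ka_k(\varsigma z)^k$$
is not a polynomial. Let $A=G_\tau^{\rm tr}+rI$. The matrix $\varsigma A^{-1/2}J^{\rm tr}A^{-1/2}$ has one positive eigenvalue, at most $1/r$, and one negative eigenvalue $-1/s$, with $r\le s\le n+r$. Hence
$$(A+z\varsigma J^{\rm tr})^{-1}=\frac{s}{s-z}\,vv^\top+R(z),$$
where $(A+s\varsigma J^{\rm tr})v=0$, $v^\top Av=1$, and $R$ is holomorphic and uniformly bounded on ${\rm Re}\,z>-r/2$.

After averaging over $x_0$, the double pole of $\ell$ at $s$ has coefficient at least $c\,\mathbb E_{x_0}(v^\top g)^2$. This expression is continuous in $x_3,\dots,x_n$. If it vanished, then $\sum_jv_jK_\tau(x-x_j)=0$ on $\mathcal X$, and so $G_\tau^{\rm tr}v=0$. Then $rv=-s\varsigma J^{\rm tr}v$, which makes $v$ proportional to $e_1-\varsigma e_2$. But the quadratic form of $G_\tau^{\rm tr}$ at this vector is $2-2\varsigma K_\tau(L)>0$, a contradiction.

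By compactness the coefficient is bounded away from zero. By Lemma 2, $\Psi$ is not a polynomial. ∎

**Lemma 4.** *Along a sequence of values of $M$, let $m=m_M\to\infty$, and let $F_M$ be holomorphic and bounded by $e^{Cm}$ on $|{\rm Im}\,\omega|<m/C$. Suppose that $F_M=B_M+R_M$ on $\mathbb R$, where each $B_M$ is bounded with spectrum in $[-\Lambda,\Lambda]$. Suppose also that $R_M$ converges boundedly and pointwise to a function $Q$ whose spectrum is not contained in $[-\Lambda,\Lambda]$. Then $F_M'$ has $O(m)$ zeros in $[-m,m]$.*

*Proof.* Choose $\delta>0$ and a Schwartz function $\varphi$ with $\int Q\varphi\ne0$ whose spectrum is at distance more than $\delta$ from $[-\Lambda,\Lambda]$. Put
$$N=\lceil(C+1)m\rceil,\qquad \varphi_N(\omega)=\varphi(\omega)\Big(\frac{\sin(\delta\omega/N)}{\delta\omega/N}\Big)^N .$$
The last factor has spectrum in $[-\delta,\delta]$, is bounded by one, and tends to one pointwise. So $\varphi_N$ annihilates $B_M$ and the constants, and
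$$\int(F_M-F_M(0))\varphi_N\to\int Q\varphi\ne0 .$$
The region $|\omega|>eN/\delta$ contributes $O(e^{Cm-N})=o(1)$. Hence $|F_M-F_M(0)|\geq c$ somewhere in its complement, and $|F_M'(\omega_0)|\ge c/m$ at some real $\omega_0=O(m)$.

By Cauchy's estimate, $|F_M'|\le e^{Cm}$ on the strip of half the width, for large $m$. Map this strip conformally onto the unit disc, sending $\omega_0$ to zero. Rescaling by $m$ shows that $[-m,m]$ lands in a centered disc of radius $\rho<1$ independent of $M$. Jensen's formula bounds the number of zeros there by $\log(me^{Cm}/c)/\log(1/\rho)=O(m)$. ∎

*Proof of Theorem 2.* If the theorem fails, there are critical measures $\tau_M$ on $[-W,W]$, along a sequence $M\to\infty$, with $|{\rm supp}\,\tau_M|/\log M\to\infty$. We may assume that $\tau_M\to\tau$ weakly. Take $k$ from Lemma 3 for this $\tau$.

Given the inputs, $G'\to G_\tau$ in probability. Thus $U_k\to Q_k$ boundedly and pointwise. By Lemma 1 and (3), Lemma 4 applies with
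$$m=\log M,\qquad F_M=M^kU,\qquad B_M=\sum_{j<k}M^{k-j}U_j,\qquad\Lambda=(k-1)L.$$
So $U'$ has $O(\log M)$ zeros in $[-W,W]$. Lemma 1, with Rolle's theorem in case (b), gives $|{\rm supp}\,\tau_M|=O(\log M)$, a contradiction. ∎

## C PROOF OF THEOREM 3

### C.1 THE RISK IN A MATCHED ENVIRONMENT

Here $d$ is arbitrary, and stars denote quantities computed from $G^*=G_{\tau^*}$. Let $\|h\|^2=\mathbb E\,h(x_0-x_1)^2$, and put
$$h_\tau=K_\tau-K_{\tau^*},\qquad h_\omega=\cos\langle\omega,\cdot\rangle-K_{\tau^*},\qquad q(\omega)=\mathbb E\,\ell_2(G^*;\Phi(\omega)-G^*).$$

**Lemma 5.** *Uniformly in $\tau$, we have $\mathcal E(\tau)-\mathcal E^*\asymp\|h_\tau\|^2$ and*
$$\mathcal E_M(\tau)=\mathcal E(\tau)+\frac1M\int q\,d\tau+O\Big(\frac{\|h_\tau\|}M+\frac1{M^2}\Big). \tag{4}$$
*For real $\omega$, $q(\omega)\asymp\|h_\omega\|^2$. The function $q$ is the cosine transform of a finite signed measure on $2\mathcal D$, and its spectrum is not contained in $\mathcal D$.*

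*Proof.* For a real, even, continuous $h$ with $h(0)=0$, define the random vector
$$(Th)_j=h(x_0-x_j)-\sum_{k=1}^nh(x_j-x_k)w_k^*,\qquad j=1,\dots,n.$$
Let $G=G^*+(h(x_j-x_k))$, with $A$ invertible. Since $\Sigma=G^*+rI$,
$$\ell(G)-\ell(G^*)=(w-w^*)^\top A^*(w-w^*),\qquad w-w^*=A^{-1}Th. \tag{5}$$

We claim that $\mathbb E|Th|^2\asymp\|h\|^2$. The upper bound holds because $w^*$ is bounded. For the lower bound, note that $w_k^*=1/(n+r)$ when all inputs coincide. So, up to a null set, $\mathcal X$ splits into finitely many cells $B$ of positive probability such that $|w_k^*|\le1/n$ whenever all inputs lie in one cell.

Let $a_B^2=\mathbb E[h(x_0-x_1)^2\mid x_0,x_1\in B]$. Condition on all inputs lying in $B$, and apply Minkowski's inequality to $(Th)_1$. This gives
$$a_B\le C(\mathbb E|Th|^2)^{1/2}+\tfrac{n-1}n\,a_B ,$$
so $a_B^2\le C\,\mathbb E|Th|^2$. Conditioning only on $x_1,\dots,x_n\in B$ then gives
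$$\mathbb E[h(x_0-x_1)^2\mid x_1\in B]\le C(\mathbb E|Th|^2+a_B^2).$$
Summing over the cells proves the claim. For $G=G_\tau$, the eigenvalues of $A$ and $A^*$ lie in $[r,n+r]$, so (5) yields the first assertion.

Next expand $\ell(\frac1M\sum_l\Phi(\omega_l))$ around $G_\tau$. The linear term has mean zero. The cubic term and the fourth-order remainder have mean $O(M^{-2})$. The quadratic term has mean $M^{-1}\int\mathbb E\,\ell_2(G_\tau;\Phi(\omega)-G_\tau)\,d\tau$. Replacing $G_\tau$ by $G^*$ changes this by $O(\|h_\tau\|/M)$, which proves (4).

By (5), $q(\omega)=\mathbb E[(Th_\omega)^\top(A^*)^{-1}Th_\omega]$. This is comparable to $\|h_\omega\|^2$ for real and for purely imaginary $\omega$. Expanding products of cosines gives the measure on $2\mathcal D$. Finally, if $\Lambda$ is the width of $\mathcal X$ in direction $e_1$, then $q({\rm i}te_1)\ge e^{(2-o(1))\Lambda t}$ as $t\to\infty$. This excludes a spectrum contained in $\mathcal D$. ∎

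### C.2 COUNTING THE ATOMS

Write $h=h_{\tau_M}$ and $m=\lceil2\log M/\log\log M\rceil$. For large $M$ we have $m!\ge M$, while $e^{Cm}=M^{o(1)}$.

**Accuracy** Applying Lemma 5 to $\mathcal E_M(\tau_M)\le\mathcal E_M(\tau^*)$ gives
$$\|h\|^2\le\frac CM\sup_{[-2L,2L]}|h|+\frac C{M^2}.$$
Since $|h^{(m)}|\le2W^m$, the Taylor polynomial $p$ of $h$ of degree $m-1$ has error at most $C^m/m!$ on $[-2L,2L]$. The density of $x_0-x_1$ is bounded below on $[-L/2,L/2]$. Expanding $p$ in the Legendre polynomials of that interval gives $\sup_{[-2L,2L]}|p|\le e^{Cm}\|p\|$. Hence $\sup_{[-2L,2L]}|h|\le e^{Cm}(\|h\|+1/M)$, and therefore
$$\|h\|\le e^{Cm}/M. \tag{6}$$

The function $K_{\tau^*}$ is entire and vanishes at infinity on $\mathbb R$, so it is not a cosine on $[-L,L]$. Thus $q$ has a positive minimum on $[-W,W]$. Both risk estimates now follow from Lemma 5 and (6).

**Upper Bound** By (5), $\ell_1(G^*;\cdot)=0$. Given the inputs, $G'$ has mean $G_{\tau_M}+O(1/M)$ and entrywise variance $O(1/M)$. A second-order expansion of $\ell_1$ in its first argument therefore gives
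$$|U_1(\omega)|\le Ce^{L|{\rm Im}\,\omega|}(\|h\|+1/M).$$
By (3) and (6), the function
$$F_M=M^2(U-U_0)=MU_1+U_2+O(e^{3L|{\rm Im}\,\omega|}/M)$$
is bounded by $e^{Cm}$ on $|{\rm Im}\,\omega|<m$.

On $\mathbb R$, $U_2$ converges boundedly to $\mathbb E\,\ell_2(G^*;\Phi(\omega))$. This limit differs from $q$ by a function with spectrum in $[-L,L]$, so its own spectrum is not contained in $[-L,L]$. Lemma 4, with $B_M=MU_1$ and $\Lambda=L$, shows that $U'$ has $O(m)$ zeros in $[-W,W]$. Since $\tau_M$ satisfies (b), Rolle's theorem gives $|{\rm supp}\,\tau_M|=O(m)$.

**Lower Bound** Let $\nu_1,\dots,\nu_N$ be the atoms of $\tau_M$. Put $\delta=\min(L,1/W)/(2N+1)$ and
$$p(\zeta)=\prod_{l=1}^N(\zeta-e^{{\rm i}\delta\nu_l})(\zeta-e^{-{\rm i}\delta\nu_l})=\sum_{j=0}^{2N}b_j\zeta^j,\qquad \varphi=\sum_jb_j\mathbf 1_{[j\delta,(j+1)\delta)} .$$
The function $\varphi$ is real, supported in $[0,L]$, and bounded by $4^N$. Also $|\hat\varphi(\omega)|=|p(e^{{\rm i}\delta\omega})|\,|\int_0^\delta e^{{\rm i}\omega x}dx|$, which vanishes at the atoms. Hence
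$$\int|\hat\varphi|^2d\tau^*=\Big|\iint h(x-x')\varphi(x)\varphi(x')\,dx\,dx'\Big|\le C\,16^N\|h\| .$$

By absolute continuity, a set of $\tau^*$-mass at least $1/2$ lies at distance at least $c/N$ from all the $\pm\nu_l$. On this set $|\hat\varphi|\ge c\delta(c\delta/N)^{2N}$. With (6) we obtain $e^{-CN\log(N+1)}\le M^{-1+o(1)}$, so $N\ge c\log M/\log\log M$. ∎

## D PROOF OF THEOREM 4

**The Limiting Linear Program** Let $\mathcal K=\{\tau:h_\tau=0\text{ on }\mathcal D\}$. Any sequence with $\|h_{\tau_j}\|\to0$ is tight and has all its limit points in $\mathcal K$. Indeed, $\tau_j(|\omega|_\infty\ge2/\epsilon)$ is at most twice the average of $1-K_{\tau_j}$ over $[-\epsilon,\epsilon]^d$. For small $\epsilon$ this average converges to that of $1-K_{\tau^*}$, which tends to zero with $\epsilon$. The claim on limit points follows by dominated convergence.

Since $q$ is bounded and continuous, $\gamma=\min_{\tau\in\mathcal K}\int q\,d\tau$ is attained. Put $\gamma^*=\int q\,d\tau^*$. By (4), $\mathcal E_M(\tau^*)$ has the stated expansion, and $\inf\mathcal E_M\le\mathcal E^*+\gamma/M+O(M^{-2})$.

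For near-minimizers $\tau_M$, Lemma 5 then gives $\|h_{\tau_M}\|^2=O(1/M)$ and
$$\int q\,d\tau_M-o(1)\le M(\mathcal E_M(\tau_M)-\mathcal E^*)\le\gamma+o(1).$$
So the sequence is tight, and each limit point minimizes $\int q\,d\tau$ over $\mathcal K$. The expansion of $\inf\mathcal E_M$ follows.

**The Certificate** Let $\gamma_j=\inf_\tau\{\int q\,d\tau+j\|h_\tau\|\}\in[0,\gamma]$. The tightness statement above shows that $\gamma_j\to\gamma$.

Write $j\|h_\tau\|=\max_{\|\phi\|\le j}\langle\phi,h_\tau\rangle$, in the Hilbert space with norm $\|\cdot\|$. The minimax theorem [Sion, 1958] allows one to exchange infimum and maximum for a separately continuous, separately affine function on two convex sets, one of which is compact. We apply it with the weakly compact ball of radius $j$. This gives $\phi_j$ such that
$$Z_j(\omega)=q(\omega)+\langle\phi_j,h_\omega\rangle-\gamma_j\ge0\qquad\text{for all }\omega\in\mathbb R^d.$$
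The spectrum of $Z_j-q$ lies in $\mathcal D$, and
$$\int Z_j\,d\tau=\int q\,d\tau-\gamma_j\qquad\text{for all }\tau\in\mathcal K. \tag{7}$$
Taking $\tau=\tau^*$ gives $\int Z_j(\omega)(1+|\omega|)^{-\kappa}d\omega\le C$.

Choose $\chi$ whose Fourier transform is smooth, compactly supported, and equal to one near $2\mathcal D$. Then $Z_j=Z_j*\chi$. By the Paley–Wiener theorem, $|\chi(\omega)|\le C(1+|\omega|)^{-\kappa}e^{C|{\rm Im}\,\omega|}$. Since $Z_j\geq0$ on $\mathbb R^d$, it follows that, uniformly in $j$,
$$|Z_j(\omega)|\le C(1+|\omega|)^{\kappa}e^{C|{\rm Im}\,\omega|},\qquad\omega\in\mathbb C^d .$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function $Z$ of exponential type that is nonnegative on $\mathbb R^d$. By the same bound it converges as tempered distributions, so $Z-q$ has spectrum in $\mathcal D$. By Lemma 5, $q$ does not. Hence $Z\not\equiv0$.

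If $\tau$ solves the linear program, (7) and Fatou's lemma give $\int Z\,d\tau=0$. So $\tau$ is supported in the Lebesgue null set $\{Z=0\}$. As $\tau^*$ has a density, it is not a solution, and $\gamma^*>\gamma$. For $d=1$, Jensen's formula shows that $Z$ has $O(R)$ zeros in $[-R,R]$. ∎
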